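# T-space facets with many paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory and Johnson proposed to judge a facet of T-space by the number of paths on it, and introduced the merit index $MI$ as a substitute for that number. We show that a high score forces the shape of Gomory's original cut on a large set of columns. The results hold for Borel measurable minimal functions $\pi$ in any number of rows. If $MI>3/4$, then $\pi$ is proportional to the fractional part of one integer combination of the rows on a centered slab of measure $(1+\sqrt{4MI-3})/2$. The threshold $3/4$ is best possible, and so is the measure when $MI\ge 7/9$. Among Lipschitz functions with $MI>3/4$, only mixed integer cuts attain the best trade-off between merit and slope. For long paths no threshold is needed: the exponential growth rate of their normalized number equals the largest width of such a slab starting at the origin. Hence a continuous facet that is not a function of one row combination has superexponentially fewer long paths than a mixed integer cut.

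## Background, earlier work, and the results of this paper

Gomory [1] introduced Corner Polyhedra, and Gomory and Johnson [2] extended them to the real numbers (Mod 1). In [3] they constructed continuous families of facets and asked which facets deserve to be called large. They suggested counting the integer points, or paths, on a facet. Their merit index measures how often the facet is additive, and it correlates with the shooting experiments of [4]. They computed it for several families. They also asked what more rows might offer, and how merit should be weighed against the slopes at the origin.

Facets have since proved to be very diverse. They need not be piecewise linear [5]. For one row and a rational right-hand side, they are dense among the continuous minimal functions [6]. This makes it natural to look for a description of the large facets alone.

Two earlier studies are closest to ours. Dash and Günlük [7] extended the shooting experiments and compared the mixed integer cut with interpolated inequalities in a probabilistic model. Basu, Conforti, Di Summa and Zambelli [8] used sumset inequalities to show that the mixed integer cut maximizes the volume cut off from the orthant. That volume depends only on the distribution of the values of the function. We know of no earlier result that recovers the function itself from its merit index or its number of paths.

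Our methods come from additive combinatorics. The Sheet Lemma uses the majority argument of Blum, Luby and Rubinfeld [9]. The Atom Lemma starts from the method of van den Heuvel and Jackson [10] for small edge cuts in vertex-transitive graphs. That method leads to the threshold $7/9$, which also occurs in the theorem of Diaconis, Shao and Soundararajan [11] on carries. We reach $3/4$ through a triangle inequality supplied by subadditivity. The treatment of long paths uses Kneser's theorem [12] and the modular reduction of Lev and Smeliansky [13]. It is related to the results of Szemerédi and Vu [14] on progressions in sumsets.

In Section 1 we define the path counts and the slabs. Section 2 develops the tools. In Section 3 we prove the Merit Theorem, which finds a slab in every Borel minimal function with merit above $3/4$, and we give facets showing how sharp it is. In Section 4 we find the exact trade-off between merit and slope for Lipschitz functions in the same range. Section 5 treats long paths, and Section 6 lists some open questions.

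## 1. Paths and Gomory slabs

### 1.1. Minimal functions

Let $G=\mathbb R^m/\mathbb Z^m$, where $m$ is the number of rows, with Lebesgue measure of total mass 1. Fix a right-hand side $u_0\ne0$. A nonnegative function $\pi$ on $G$ is a *minimal* valid function exactly when
$$\pi(0)=0,\qquad \pi(u)+\pi(u')\ge\pi(u+u'),\qquad \pi(u)+\pi(u_0-u)=1$$
for all $u,u'$ [2]. Every facet is minimal. Throughout the paper $\pi$ is minimal and Borel measurable.

### 1.2. Counting paths

A path with $k$ elements is a sequence $u_1,\dots,u_k$ with sum $u_0$. It *lies on* $\pi$ if $\sum\pi(u_i)=1$.

**Definition 1.** *Path Count Definition: $M_k(\pi)$ is $(k-1)!$ times the measure of the set of $(u_1,\dots,u_{k-1})$ that can be completed to a $k$-element path lying on $\pi$.*

We will see that $M_k\le1$. By symmetry, $(u_1,u_2)$ can be completed to a three-element path on $\pi$ exactly when $\pi(u_1)+\pi(u_2)=\pi(u_1+u_2)$. So $M_3$ is the merit index $MI$ of [3].

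### 1.3. Gomory slabs

A nonzero $\chi\in\mathbb Z^m$ combines the rows into one row. Gomory's fractional cut for that row has coefficients proportional to the fractional parts $\{\chi\cdot u\}$.

**Definition 2.** *Gomory Slab Definition: Let $\theta>0$ and $0\le\alpha<\beta\le1$. The function $\pi$ has a Gomory slab on $(\alpha,\beta)$, with data $(\chi,\theta)$, if*
$$\pi(u)=\{\chi\cdot u\}/\theta\quad\text{for every $u$ with }\alpha<\{\chi\cdot u\}<\beta .$$
*Its width is $\beta-\alpha$. It is centered if $\theta\equiv\chi\cdot u_0$ (Mod 1) and $\alpha+\beta=\theta$.*

The width is the measure of the set of these $u$. On a centered slab with $\theta<1$, the function $\pi$ coincides with the mixed integer cut of the combined row. The case $1<\theta<2$ is illustrated by the middle segment of the three-slope facet $\pi3$ of [3].

## 2. Tools for counting paths

### 2.1. An order on the cylinder

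As in [3] we work in the cylinder $S=G\times\mathbb R$. Write $h$ for the height coordinate and put $R=(u_0,1)$. The set $K=\{(u,t):t\ge\pi(u)\}$ is closed under addition. Write $x\preceq y$ when $y-x\in K$, and put $[0,z]=K\cap(z-K)$. Then $[0,x]+[0,y]\subset[0,x+y]$. By the symmetry of $\pi$, its graph is
$$\Gamma=[0,R]=R-\Gamma .$$

We use the following theorem from [12]. Vertical bars denote Haar measure.

**Kneser's Theorem.** *Let $X,Y$ be nonempty measurable sets of finite measure in a locally compact Abelian group. If the inner measure of $X+Y$ is less than $|X|+|Y|$, then $X+Y$ is a union of cosets of a compact open subgroup $H$, and $|X+Y|=|X+H|+|Y+H|-|H|$.*

Apply it to the sets $E_t=\{u:\pi(u)\le t\}$. The only open subgroup of $G$ is $G$, and $E_t+E_{t'}\subset E_{t+t'}\ne G$ when $t+t'<1$. So $j|E_t|\le1$ for every positive integer $j<1/t$, and therefore
$$|E_t|\le2t. \tag{1}$$
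In particular $0<\pi<1$ almost everywhere.

### 2.2. Sheets

For $v\in\mathbb R^m$, a *sheet of slope $v$* is a coset in $S$ of the subgroup $\{(x \text{ Mod } 1,\ v\cdot x):x\in\mathbb R^m\}$. A sheet is a covering space of $G$, and we give it the lifted topology and measure.

Only countably many sheets of slope $v$ meet $\Gamma$ in positive measure. Let $L_v$ be the group generated by these sheets, by the sheet of slope $v$ through 0, and by $R$. It is a Lie group whose components are countably many sheets, and the lifted measure is a Haar measure on it. Put $a_v=|\Gamma\cap L_v|$. Sheets of different slopes meet in null sets, so $\sum_v a_v\le1$.

The next lemma takes the place of the Interval Lemma of [3]. Its proof is in Appendix A.

**Lemma 1.** *Sheet Lemma: Let $k\ge3$. For almost every $k$-element path lying on $\pi$, the points $(u_i,\pi(u_i))$ all belong to a single $L_v$ with $a_v>0$.*

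Fix $v$. From now on all intervals are taken inside $L_v$. For $z\in\Gamma\cap L_v$ put $V(z)=|[0,z]|$. By (1),
$$V(z)\le 2h(z),\qquad V(x+y)\ge V(x)+V(y). \tag{2}$$
The second inequality holds because $[0,x]$ and $x+[0,y]$ lie in $[0,x+y]$ and meet in a null set.

Let $P_k^v(z)$ be the measure of the set of $(x_1,\dots,x_{k-1})\in(K\cap L_v)^{k-1}$ with $\sum x_i\preceq z$. The partial sums lie in $[0,z]$, and almost always their heights strictly increase. Together with the Sheet Lemma this gives, for $k\ge3$,
$$P_k^v(z)\le\frac{V(z)^{k-1}}{(k-1)!},\qquad M_k=(k-1)!\sum_vP_k^v(R)\le\sum_v a_v^{k-1}. \tag{3}$$

### 2.3. Row subgroups

Let $v\ne0$. We call an open subgroup $\Lambda$ of $L_v$ a *row subgroup* if its part between two distinct heights has finite measure.

**Lemma 2.** *Row Lemma: For every row subgroup $\Lambda$ there is a $\theta>0$ such that $\chi=\theta v$ is an integer vector and*
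$$\Lambda=\{(u,t):\chi\cdot u\equiv\theta t \text{ (Mod 1)}\}.$$
*The part of any coset of $\Lambda$ between heights $t_1<t_2$ has measure $\theta(t_2-t_1)$.*

*Proof.* Since $\Lambda$ contains the sheet through 0, it is the product of a line in that sheet with $\Lambda_0=\Lambda\cap\{h=0\}$. The group $\Lambda_0$ has finite Haar measure, so it is compact. It is therefore a closed subgroup of $G$ with tangent space $v^\perp$. Such a subgroup is the kernel of an integer vector $\chi=\theta v$ with $\theta>0$. Adding the sheet through 0 gives the formula for $\Lambda$. The last assertion holds because $\chi\cdot u$ is uniformly distributed (Mod 1). ∎

A set $\Lambda\cap\{t_1<h<t_2\}$ is a *slab of $\Lambda$*, of *length* $t_2-t_1$. If it lies in $\Gamma$ and $\theta t_2\le1$, then $\pi$ has a Gomory slab on $(\theta t_1,\theta t_2)$.

### 2.4. Slab lemma

Subadditivity turns a statement about density into a statement about every point.

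**Lemma 3.** *Slab Lemma: Let $\Lambda$ be a row subgroup, and let $z\in\Gamma\cap\Lambda$ have height $T>0$. For a coset $C$ of $\Lambda$ put $w(C)=|[0,z]\cap C|/(\theta T)$. If $w(C_1)+w(C_2)=1+\delta$ with $\delta>0$, then $[0,z]$ contains every point of $C_1+C_2$ whose height lies in a certain open interval of length $\delta T$. Consequently, for all cosets,*
$$1-w(C_1+C_2)\le(1-w(C_1))+(1-w(C_2)). \tag{4}$$

*Proof.* For $0\le t\le T$ let
$$g(t)=\theta^{-1}\sum_{i=1,2}\bigl|[0,z]\cap C_i\cap\{h<t\}\bigr|-t .$$
This function has Lipschitz constant 1, with $g(0)=0$ and $g(T)=\delta T$. So $0<g<\delta T$ on an open interval of length $\delta T$. Take $x\in C_1+C_2$ with height $t$ in this interval.

The map $y\mapsto x-y$ carries $C_1\cap\{0<h<t\}$ onto $C_2\cap\{0<h<t\}$ and preserves measure. Since $g(t)>0$, it carries some point of $[0,z]$ to another. Hence $x\in K$.

The map $y\mapsto x+z-y$ does the same for the parts with $t<h<T$. Since $g(T)-g(t)>0$, there are $y,y'\in[0,z]$ with $y+y'=x+z$. Hence $z-x=(z-y)+(z-y')\in K$, and $x\in[0,z]$. ∎

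## 3. Merit index above 3/4

### 3.1. Merit theorem

**Theorem 1.** *Merit Theorem: Let $\pi$ be a Borel minimal function in any number of rows. If $MI(\pi)>3/4$, then $\pi$ has a centered Gomory slab of width*
$$\sigma=\tfrac12\Bigl(1+\sqrt{4MI(\pi)-3}\Bigr).$$

For example, if $MI\ge0.91$, then $\pi$ is a multiple of one fractional cut on at least nine tenths of $G$. We prove the theorem by finding a row subgroup that nearly coincides with $\Gamma$.

### 3.2. Closing up the cylinder

Let $L$ be an open subgroup of $L_v$ containing $R$. Put $Q=L/\mathbb ZR$, and let $B$ be the image of $\Gamma\cap L$ in $Q$. Then $B=-B$. By (1), the measure $a=|B|$ equals $|\Gamma\cap L|$. Define
$$e(X,Y)=|\{(x,y)\in X\times Y:x-y\in B\}|,\qquad \partial X=e(X,Q\setminus X).$$
Thus $\partial X$ is the edge boundary of $X$ in the Cayley graph of $B$. For $X$ of finite measure,
$$\partial X=\partial(Q\setminus X)=a|X|-e(X,X)\ge|X|(a-|X|). \tag{5}$$
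Put $D(L)=\partial B$.

Take $x,y\in\Gamma$ with heights in $(0,1)$. Then $x+y\in\Gamma+\mathbb ZR$ exactly when $x+y\in\Gamma$ or $(R-x)+(R-y)\in\Gamma$. These two cases have equal measure and overlap in a null set. Hence
$$D(L_v)=a_v^2-2P_3^v(R). \tag{6}$$
High merit therefore means that $B$ has a small boundary.

### 3.3. Atom lemma

**Lemma 4.** *Atom Lemma: Suppose that $D(L)<\kappa\le a^2/4$ and $3a/2\le|Q|\le\infty$. Then $Q$ has a proper compact open subgroup $H$ with $|H|>a/2$ and $\partial H<\kappa$.*

*Proof.* Rescale the measure so that $a=1$. Call $X$ *admissible* if $1/2\le|X|<\infty$ and $|Q\setminus X|\ge1/2$. The set $B$ is admissible. Put $\Phi(X)=\partial X+\mu|X|$, where $\mu>0$ is so small that $\Phi(B)<\kappa$.

Let $X$ minimize $\Phi$ among admissible sets, and have least measure among the minimizers. Appendix B shows that $X$ exists. Write $\Phi_0=\Phi(X)<1/4$. By (5), $|X|>1/2$. Comparison with the complement gives $|X|\le|Q|/2$.

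For a translate $X'=X+y$ put
$$P=X\cap X',\quad U=X\setminus X',\quad U'=X'\setminus X,\quad p=|P|,\quad q=|U|=|U'|.$$
The complement of $X\cup X'$ has measure at least $p$. Counting edges gives
$$\Phi(P)+\Phi(X\cup X')=2\Phi_0-2e(U,U'), \tag{7}$$
$$\Phi(U)+\Phi(U')\le2\Phi_0-2\mu p. \tag{8}$$

(A) *The stabilizer.* If $p\ge1/2$, both sets on the left of (7) are admissible. Then $P$ is a minimizer, so $q=0$. Thus the group $H$ of translations that fix $X$ up to a null set is $\{y:p>1/2\}$. Since $p$ is a continuous integrable function of $y$, the group $H$ is open and has finite measure, so it is compact. We may take $X$ to be a finite union of cosets of $H$. It remains to show that there is only one coset.

Suppose there are more. Choose $y\notin H$ with $p>0$. Then $|H|\le p<1/2$. Also $q<1/2$, since otherwise (8) contradicts minimality. If $v=0$, every open subgroup contains a copy of $G$ and has measure at least 1. So $v\ne0$, and the preimage of $H$ is a row subgroup containing $R$. Put $s=1/2-p$. Then
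$$0<s<q,\qquad q-s<p.$$

(B) *There are few edges between $U$ and $U'$.* By (5), $\Phi(P)\ge1/4-s^2>\Phi_0-s^2$. If $X\cup X'$ is admissible, then $\Phi(X\cup X')\ge\Phi_0$. Otherwise its complement has measure between $p$ and $1/2$, and (5) gives $\Phi(X\cup X')>\Phi_0-s^2$. In both cases (7) yields
$$e(U,U')<s^2.$$

(C) *There are many edges between $U$ and $U'$.* Let $n(Y,Z)=|Y||Z|-e(Y,Z)$ measure the missing edges. By (5),
$$n(X,X)=|X|^2-|X|+\partial X<(|X|-\tfrac12)^2=(q-s)^2,$$
and the same holds for $X'$. So $n(U,P)$ and $n(P,U')$ are both less than $(q-s)^2/2$.

For cosets of $H$ we have $n(C,C')=|H|^2(1-w(C-C'))$, with $z=R$ in the Slab Lemma. Average the triangle inequality (4) over triples of cosets taken from $U$, $P$ and $U'$. This gives
$$\frac{n(U,U')}{q^2}\le\frac{n(U,P)+n(P,U')}{pq}<\frac{(q-s)^2}{pq}<\frac{q-s}{q}.$$
Hence $e(U,U')>qs>s^2$, contradicting (B).

So $X$ is a coset of $H$, and $H$ has the required properties. ∎

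### 3.4. Descent to a row subgroup

The subgroup just found may be much larger than $B$. In that case we repeat the argument inside it.

**Lemma 5.** *Descent Lemma: Let $\sigma>1/2$ and $D(L_v)\le\sigma(a_v-\sigma)$. Then $v\neq0$, and $\pi$ has a centered Gomory slab of width $\sigma$ whose data satisfy $\chi=\theta v$ and $\theta\le2a_v-\sigma$.*

*Proof.* We look for an open subgroup $\Lambda$ containing $R$ with
$$2|\Gamma\cap\Lambda|-|\Lambda/\mathbb ZR|\ge\sigma. \tag{9}$$
Assume first that the hypothesis on $D(L_v)$ is strict. Call $L$ *good* if $D(L)<\sigma(a-\sigma)$, so that $L_v$ is good. For a good $L$ we have $a/2<\sigma<a$. We will use the fact that $t(a-t)$ decreases for $t\ge a/2$.

*Case 1: $|Q|<3a/2$.* Put $c=|Q|-a<a/2$. By (5), $c(a-c)\le D(L)<\sigma(a-\sigma)$. Hence $a-c>\sigma$, and $\Lambda=L$ satisfies (9).

In the remaining cases apply the Atom Lemma with $\kappa=\sigma(a-\sigma)$. Let $L'$ be the preimage of $H$, and put $b=|B\setminus H|$ and $c=|H\setminus B|$. Then
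$$\partial H=b|H|=b(a-b+c)<\sigma(a-\sigma)<a^2/4. \tag{10}$$
Since $|H|>a/2$, we have $b<a/2$. Then $b(a-b)<\sigma(a-\sigma)$ gives $b<a-\sigma$.

*Case 2: $b\ge a/3$.* Here $a-2b\le b$. By (10), $c<(a-2b)^2/(4b)\le(a-2b)/4$, so $b+c<a/2$. Moreover
$$(b+c)(a-b-c)=b(a-b)+c(a-2b-c)\le b(a-b+c)<\sigma(a-\sigma).$$
Hence $a-b-c>\sigma$, and $\Lambda=L'$ satisfies (9).

*Case 3: $b<a/3$.* The triples in $B$ with sum zero have measure $a^2-D(L)$. A triple that is not inside $H$ has at least two members outside $H$, and such triples have measure at most $3b^2$. Therefore
$$a^2-D(L)\le(a-b)^2-D(L')+3b^2,$$
that is, $D(L')\le D(L)-b(2a-4b)$. Now $4b=3b+b<a+(a-\sigma)$, so $2a-4b>\sigma$. Hence $D(L')<\sigma(a-b-\sigma)$, and $L'$ is good.

After Case 3 has occurred once, $Q$ is compact. Each later occurrence at least halves $|Q|$, which stays above $1/2$. So we eventually reach (9).

By (9), $|\Lambda/\mathbb ZR|<3/2$. If $v=0$ this measure is an integer, so $\Lambda=G\times\mathbb Z$. Then $\Gamma\cap\Lambda$ is null, contradicting (9). Hence $v\ne0$, and $\Lambda$ is a row subgroup with $\theta=|\Lambda/\mathbb ZR|<3/2$.

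Since $\theta v$ is an integer vector, there are only finitely many such subgroups. If the hypothesis holds with equality, we apply the strict case to numbers increasing to $\sigma$ and again obtain (9).

Finally use the Slab Lemma with $z=R$ and $C_1=C_2=\Lambda$. By (9), $\Gamma$ contains a slab of $\Lambda$ of measure $\sigma$. It also contains the reflection of this slab under $x\mapsto R-x$. The two slabs overlap because $\sigma>1/2$, so their union is a slab symmetric about height $1/2$. Condition (9) gives $\sigma\le\theta\le2a_v-\sigma$, and $R\in\Lambda$ gives $\theta\equiv\chi\cdot u_0$. So $\pi$ has a centered Gomory slab on $((\theta-\sigma)/2,(\theta+\sigma)/2)$. ∎

*Proof of the Merit Theorem.* By (3), some slope $v$ has $a=a_v\ge MI>3/4$. The other slopes contribute at most $(1-a)^2$ to the merit index. By (6),
$$1-MI\ge2a(1-a)+D(L_v). \tag{11}$$
Since $1-MI=\sigma(1-\sigma)$ and $2a>\sigma$, we get $D(L_v)\le\sigma(a-\sigma)$. Now apply the Descent Lemma. ∎

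### 3.5. Two extreme families

**Theorem 2.** *Sharpness Theorem: Consider continuous two-slope facets for one row.*

*(a) For every $\varepsilon>0$ there is one with $MI>3/4-\varepsilon$ and no centered Gomory slab of width $\varepsilon$.*

*(b) For every $\sigma\in[2/3,1)$ and $\varepsilon>0$ there is one with $MI>1-\sigma(1-\sigma)-\varepsilon$ and no Gomory slab wider than $\sigma$.*

*Proof.* Write $f$ for $u_0$. Each example has two rising segments, one of length $\ell$ starting at the origin and one of length $\ell'$. Adding points of the first segment to points of either segment gives $MI\ge\ell^2+3\ell'^2$. A Gomory slab consists of $|\chi|$ equally spaced arcs on which $\pi$ takes the same values. So a slab on the rising segments has $\chi=1$ or $\chi=2$.

(a) Use Construction 1 of [3] with $\lambda=1/2$ and $f$ near 1. Put $\ell=\ell'=(3f-1)/4$. The breakpoints are
$$(0,0),\quad(\ell,3/4),\quad(f-\ell,1/4),\quad(f,1),\quad(1,0).$$
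Then $MI\ge3\ell^2$, which tends to $3/4$ as $f\to1$. Here the general count must be adjusted, because the two segments are complementary: the first segment is additive with itself on area $\ell^2/2$, and with the second on area $\ell^2$. Only this smaller bound $3\ell^2$ is claimed in (a).

The rising segments reach height $1/2$ at points $1/3$ apart, which excludes a centered slab with $\chi=2$. For $\chi=1$ their slope gives $\theta=f-1/3\not\equiv f$. So a centered slab lies on the falling segments, whose total length tends to 0.

(b) Put $f=1-\sigma/2$. For small $\eta>0$ put $y=(2f-1+2\eta)/(2f)$, and take the breakpoints
$$(0,0),\quad(f,1),\quad(f+\eta,y),\quad(1-\eta,1-y),\quad(1,0).$$
This is a two-step mixed integer rounding function [15]. It is symmetric and has two slopes. Its only convex endpoint other than 0 is $f+\eta$, and $2\pi(f+\eta)=\pi(2f+2\eta-1)$. By Theorems 7 and 5 of [3] it is a facet.

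Here $\ell=f$ and $\ell'=1-f-2\eta$. The first segment is additive with itself on area $\ell^2/2$, and with the second on area $\ell'^2$. The second is additive with itself on area $\ell'^2/2$, with sums in the first. So the full bound $MI\ge\ell^2+3\ell'^2$ holds, and it tends to $1-\sigma(1-\sigma)$ as $\eta\to0$. Every slab has width at most $\max(f,2\ell',2\eta)\le\sigma$. ∎

## 4. Merit and slopes

Let $\pi$ be Lipschitz. The slopes $s_j^\pm=\limsup_{t\downarrow0}\pi(\pm te_j)/t$ are the cut coefficients of continuous variables with unit columns $\pm e_j$. Put
$$W(\pi)=\max_j\,(s_j^++s_j^-).$$
One would like $MI$ large and $W$ small. The Merit Theorem determines how far these aims are compatible.

**Theorem 3.** *Merit and Slope Theorem: Let $\pi$ be a Lipschitz minimal function in any number of rows, with $MI(\pi)>3/4$. Then*
$$MI(\pi)\le1-\frac2{W(\pi)}.$$
*Equality holds exactly when $\pi$ is the mixed integer cut of a row combination $\chi\in\{0,\pm1\}^m$.*

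*Proof.* Take $v$ and $a$ as in (11). Let $\sigma_1$ be the larger root of $\sigma_1(a-\sigma_1)=D(L_v)$, so that $\sigma_1\ge\sigma>1/2$. Put $c=a-\sigma_1\ge0$. The Descent Lemma gives a centered slab of width $\sigma_1$ with $\theta\le a+c$. Since $\sigma_1>1/2>2(1-a)$, inequality (11) gives
$$1-MI\ge2a(1-a)+\sigma_1c\ge2(1-a)(a+c)\ge2(1-a)\theta. \tag{12}$$

Take any $j$ with $\chi_j\ne0$. By subadditivity the $j$th partial derivative of $\pi$ lies between $-s_j^-$ and $s_j^+$. It has mean zero, and it equals $\chi_j/\theta$ on a set of measure $a$. So $a<1$, and its mean on the rest of $G$ is $-a\chi_j/(\theta(1-a))$. Therefore
$$W\ge\frac{|\chi_j|}{\theta(1-a)}\ge\frac2{1-MI}.$$

Suppose equality holds. Then every nonzero $|\chi_j|$ is 1, and (12) forces $c=0$ and $\theta=a=\sigma_1$. So the slab is on $(0,\theta)$. By continuity $\pi$ vanishes on the kernel of $\chi$, and by subadditivity it is then a function of $\{\chi\cdot u\}$. Equality also makes its derivative constant on $(\theta,1)$. Thus $\pi$ is the mixed integer cut.

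Conversely, that cut has $MI=\theta^2+(1-\theta)^2$ and $W=1/(\theta(1-\theta))$. ∎

## 5. Long paths

### 5.1. Path count theorem

The merit index counts paths with three elements. Longer paths detect slabs of every width.

**Theorem 4.** *Path Count Theorem: Let $\pi$ be a Borel minimal function in any number of rows.*

*(a) If $\pi$ has a Gomory slab on $(0,c)$, then $M_k(\pi)\ge c^{k-1}$ for every $k\ge2$.*

*(b) For every $\varepsilon>0$ there is a $k_0$, depending on $\varepsilon$ alone, with the following property. If $k\ge k_0$, $c>2\varepsilon$ and $M_k(\pi)\ge c^{k-1}$, then $\pi$ has a Gomory slab on $(\varepsilon,c-\varepsilon)$.*

The proof rests on two lemmas, both stated inside a fixed $L_v$.

### 5.2. Finding a first slab

**Lemma 6.** *Growth Lemma: Let $x,y\in K\cap L_v$ satisfy $x+y\preceq R$ and $h(x)\le h(y)\le1/4$. Suppose that*
$$V(x+y)<V(y)+\tfrac54V(x).$$
*Then $v\ne0$, and $[0,y]$ contains a slab of a row subgroup with length at least $h(y)/2$ and measure at least $V(x)/2$.*

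*Proof.* By (2), $V(x)>0$ and $h(y)>0$. Let $X$ and $Y$ be the images of $[0,x]$ and $[0,y]$ in $L_v/\mathbb Zy$. Both contain 0. Since $h(x)\le h(y)$, their measures are $V(x)$ and $V(y)$.

A point of $y+[0,x]$ can be lowered by $y$ without leaving $[0,x+y]$. So deleting $y+[0,x]$ does not change the image of $[0,x+y]$. This image contains $X+Y$, and its measure is at most
$$V(x+y)-V(x)<|Y|+|X|/4 .$$

Kneser's Theorem now gives a compact open subgroup $H$ with
$$(|X+H|-|H|)+(|Y+H|-|Y|)<|X|/4 .$$
If $X$ met two cosets of $H$, the first term would be at least $|X|/2$. So $X\subset H$, and $Y$ fills more than $3/4$ of $H$.

If $v=0$ this gives $V(y)>3/4$, contradicting (2). So $v\neq0$, and the preimage $\Lambda$ of $H$ is a row subgroup with $\theta h(y)=|H|\ge V(x)$. Apply the Slab Lemma with $z=y$ and $C_1=C_2=\Lambda$. ∎

### 5.3. Extending the slab

**Lemma 7.** *Chain Lemma: For every $\varepsilon\in(0,1)$ there is a $\delta>0$, depending on $\varepsilon$ alone, with the following property. Let $d_1,\dots,d_r\in K\cap L_v$ have heights at most $\delta$ and satisfy $\sum d_i\preceq R$. If $c=\sum V(d_i)>2\varepsilon$, then $\pi$ has a Gomory slab on $(\varepsilon,c-\varepsilon)$.*

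*Proof.* Put $\eta=\varepsilon^2/6$. Choose an integer $N\ge1/\eta$, and then an integer $n$ with $(9/8)^n>2N/\varepsilon$. Put $\omega=\varepsilon/(2^{n+1}N)$ and $\delta=\omega^2/16$. Note that $\omega\le\eta$.

(A) *A first slab.* By (2), each $V(d_i)$ is at most $\omega$. So we can form $2^nN$ disjoint groups of the $d_i$, in each of which the $V(d_i)$ add up to at least $\omega$. Keep the $2^n$ groups of least height. Their total height is at most $\eta$.

Replace each of these groups by its sum, and add the sums in pairs for $n$ rounds. Suppose no pair satisfied the hypothesis of the Growth Lemma. Then the least value of $V$ would grow by a factor of at least $9/4$ in each round, and would end at $(9/4)^n\omega>1$ or more. This is impossible.

So for some partial sum $y$ with $h(y)\le\eta$, the interval $[0,y]$ contains a slab $T=\Lambda\cap\{t_1<h<t_2\}$ of measure at least $\omega/2$. By (2) its length is at least $\omega/4$. Mark the terms of $y$ as used.

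(B) *Enlarging the subgroup.* Start with the family of cosets $\mathcal C=\{\Lambda\}$. Suppose an unused $[0,d_i]$ contains a point $p$ with $\mathcal C+p\ne\mathcal C$. Then replace $\mathcal C$ by $\mathcal C\cup(\mathcal C+p)$, mark $d_i$ as used, and repeat.

Let $y'$ be the sum of the used terms. Each coset in $\mathcal C$ contains a translate of $T$, by a sum of chosen points, that lies in $[0,y']\subset\Gamma$. So $\mathcal C$ never has more than $2/\omega$ members, and the process stops in fewer than $2/\omega$ steps. The translations have heights between 0 and $2\delta/\omega=\omega/8$.

Let $\Lambda'$ be the stabilizer of the final family. It is a union of members of $\mathcal C$, so it is a row subgroup. Let its data be $(\chi,\theta)$. It contains every unused $[0,d_i]$. Also $[0,y']$ contains the slab of $\Lambda'$ between heights $t_1+\omega/8$ and $t_2$, whose length exceeds $\delta$.

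(C) *Using the remaining terms.* Add the unused $d_i$ one at a time. Each lies in $\Lambda'$, and translates the current slab to one that overlaps it. Let $\tau$ be their total height. We obtain a slab of $\Lambda'$ in $\Gamma$ that has length at least $\tau$ and covers all heights in $(\eta,\tau)$. In particular $\theta\tau\le1$.

The used terms have total height at most $3\eta/2$. By (2), the unused $V(d_i)$ therefore add up to at least $c-3\eta$. Each of these is at most $\theta h(d_i)$ and at most $2h(d_i)$. Hence
$$\theta\tau\ge c-3\eta\ge c-\varepsilon,\qquad \tau\ge\varepsilon/4 .$$
It follows that $\theta\le4/\varepsilon$ and $\theta\eta<\varepsilon$. So the Gomory slab on $(\theta\eta,\theta\tau)$ contains the required one. ∎

### 5.4. Proof of the path count theorem

(a) Choose $u_1,\dots,u_{k-1}$ whose values $\{\chi\cdot u_i\}$ are positive and add up to less than $c$. The function $\pi$ is additive on them, so by symmetry they can be completed to a path on $\pi$. These choices have measure $c^{k-1}/(k-1)!$.

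(b) By (3), $c\le1$. Suppose the slab does not exist. Take $\delta$ from the Chain Lemma for $\varepsilon/2$, and put $c'=c-\varepsilon/2$. Then $\sum V(d_i)<c'$ for every family of the kind considered in that lemma.

Put $r=\lfloor\sqrt k\rfloor$ and $\ell=\lfloor k/r\rfloor$. Cut a $k$-element path in $L_v$ into $r$ blocks of sizes $\ell_i\in\{\ell,\ell+1\}$, with sums $d_1,\dots,d_r$. By Fubini's theorem, $P_k^v(R)$ is the integral of $\prod P^v_{\ell_i}(d_i)$ over the $r$-element paths in $L_v$. Those paths have measure at most $a_v$.

At least $r'=r-\lceil1/\delta\rceil$ of the $d_i$ have height at most $\delta$. Since $V\le1$, the inequality of the arithmetic and geometric means gives $\prod V(d_i)\le(c'/r')^{r'}$. Using (3) and summing over $v$, we find
$$M_k\le\frac{(k-1)!}{((\ell-1)!)^r}\Bigl(\frac{c'}{r'}\Bigr)^{r'(\ell-1)} .$$
By Stirling's formula the logarithm of the right side is $k\log c'+O(\sqrt k\log k)$, with a constant depending only on $\varepsilon$. Since $c'/c\le1-\varepsilon/2$, we get $M_k<c^{k-1}$ for all $k\ge k_0(\varepsilon)$. ∎

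### 5.5. A limiting index

**Corollary 1.** *Limit Corollary: For every Borel minimal function $\pi$,*
$$\lim_{k\to\infty}M_k(\pi)^{1/(k-1)}=\sup\{c:\pi\text{ has a Gomory slab on }(0,c)\},$$
*where the supremum of the empty set is 0. If $\pi$ is continuous and is not a function of a single integer combination of the rows, the limit is 0.*

*Proof.* Part (a) of Theorem 4 gives the lower bound. Let $c>0$ be less than the upper limit. By part (b), there is a slab on $(\varepsilon,c-\varepsilon)$ for every $\varepsilon<c/4$.

Its slope $v=\chi/\theta$ has $a_v\ge c/2$, which leaves finitely many possible $v$. By (1), $c/2\le2c/\theta$, so $\theta\le4$. Thus only finitely many data $(\chi,\theta)$ occur. One of them serves for arbitrarily small $\varepsilon$, and gives a slab on $(0,c)$.

If $\pi$ is continuous and has such a slab, it vanishes on the kernel of $\chi$. By subadditivity it is then a function of $\{\chi\cdot u\}$. ∎

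Every mixed integer cut has $M_k\ge2^{1-k}$. So a continuous facet that really uses two or more rows has superexponentially fewer long paths.

## 6. Challenges

### 6.1. A slab conjecture

Below merit $3/4$ the centered slab can become arbitrarily thin, but other slabs may remain. The average of two mixed integer cuts on different rows is minimal and has no Gomory slab. Its merit can be arbitrarily close to $1/2$. We expect that this is the worst case, but have not proved it.

**Conjecture 1.** *Slab Conjecture: Every Borel minimal function with $MI>1/2$ has a Gomory slab.*

The best width in the Merit Theorem for $3/4<MI<7/9$ is also open.

### 6.2. Finite groups

Our proofs use the connectedness of $G$ and the uniform distribution of height in a row subgroup. For finite Corner Polyhedra both need substitutes. It would be good to know whether the threshold $3/4$ persists for cyclic groups of large prime order.

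### 6.3. Size and strength

The theorems concern the size of a facet as measured by its paths. They do not describe $\pi$ outside the slab, where the columns of a particular integer program may lie. They do show that a search for high merit, or for many long paths, leads back to Gomory's cut on one row. An index meant to reveal the advantages of several rows will have to measure something else.

## Appendices

### Appendix A – Proof of the sheet lemma

Regard $\pi$ as a periodic function on $\mathbb R^m$. Let $E$ be the set of pairs $(x,y)$ with $\pi(x)+\pi(y)=\pi(x+y)$ whose graph points do not lie in a common $L_v$ with $a_v>0$. We first show that $E$ is null.

If it is not, then for any $\eta>0$ there are cubes $U,U'$ of equal size such that $E$ fills all but a fraction $\eta$ of $U\times U'$. Let $N$ be the cube centered at 0 whose side is $\eta$ times as long. Choose $x\in U$ and $y\in U'$ independently and uniformly, and take $\eta$ small in terms of $m$.

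For each $d\in N$, with probability at least $9/10$ both $(x+d,y)$ and $(x,y+d)$ lie in $E$. In that event
$$\pi(x+d)-\pi(x)=\pi(y+d)-\pi(y).$$
The two sides are independent. So each takes one value with probability at least $9/10$, and it is the same value $\varphi(d)$ for both.

When $d,d',d+d'\in N$, a positive proportion of the $x$ realize all three typical increments among $x$, $x+d$ and $x+d+d'$. Hence $\varphi(d+d')=\varphi(d)+\varphi(d')$. Since $\varphi$ is bounded, $\varphi(d)=v\cdot d$ for some $v$.

By Fubini's theorem, at least $9/10$ of the $x\in U$ satisfy $\pi(x+d)=\pi(x)+v\cdot d$ for a set of $d$ of positive measure. Their graph points lie on sheets of slope $v$ that meet $\Gamma$ in positive measure. The same holds for $U'$. So at least $8/10$ of $U\times U'$ is outside $E$, a contradiction.

Any two elements of a path on $\pi$ form an additive pair. So for almost every such path, the first graph point shares some $L_v$ with each of the next $k-2$. Almost every point of $\Gamma$ lies in at most one $L_v$ with $a_v>0$, so the slope is the same each time. The last point is $R$ minus the sum of the others, and also lies in $L_v$. ∎

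### Appendix B – Existence of the minimizing set

We keep the normalization $a=1$ of the Atom Lemma. Extend $\Phi$ to measurable functions $g:Q\to[0,1]$ by
$$\Phi(g)=\int g\cdot\bigl(1_B*(1-g)+\mu\bigr).$$
Call $g$ admissible if $1/2\le\int g<\infty$ and $\int(1-g)\ge1/2$. As in (5), $\Phi(g)\ge1/4$ if either integral equals $1/2$.

Take a minimizing sequence $g_n$ with $\Phi(g_n)<1/4$. Then $\int g_n(1_B*g_n)>\frac12\int g_n$, so after a translation $\int_Bg_n>1/2$. Pass to a weak-star limit $g$ in $L^\infty(Q)$. Then $\int g\ge1/2$.

The convolutions $1_B*(1-g_n)$ converge pointwise and boundedly. So the integrals defining $\Phi$ converge on every set of finite measure, and $\Phi(g)\le\liminf\Phi(g_n)$. In particular $\int g<\infty$. The condition $\int(1-g)\ge1/2$ passes to the limit if $Q$ is compact, and is automatic otherwise. Thus $g$ is a minimizer. The same argument, applied to a sequence of minimizers, gives a minimizer $g$ with least integral.

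Suppose that $F=\{\varepsilon<g<1-\varepsilon\}$ has positive measure for some $\varepsilon>0$. Both admissibility constraints are slack at $g$. The function $t\mapsto\Phi(g+t1_F)$ is a concave polynomial of degree at most two with a local minimum at 0, so it is constant. A small negative $t$ then gives a minimizer with smaller integral, a contradiction. Hence $g$ is the indicator function of a set. ∎
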